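# Beating the Square-Root Barrier for Load Balancing with Log-Determinant Loads and Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** In submodular load balancing with submodular penalties, each of $n$ elements is rejected or assigned to one of $m$ sets, and the cost is the maximum load plus the rejection penalty. With value oracles, no ratio polynomially below $\sqrt n$ is possible. We go below this barrier for log-determinant (Gaussian information) loads given by rational positive semidefinite matrices. Up to constant factors, these include coverage functions and rank functions of rational vectors or subspaces. The loads may be heterogeneous, and the penalty is an arbitrary polymatroid function given by an oracle. Our randomized polynomial-time algorithm has ratio $O(n^{0.259})$ for all $m$, and $O(n^{1/4+\varepsilon})$ for $m\le\sqrt n$, in both cases up to an additive term polylogarithmic in the input length. The exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture.

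**Keywords:** load balancing; submodular penalties; log-determinant; matrix scaling; approximation algorithm

## 1. Introduction

Load balancing asks for a partition of $n$ elements into $m$ sets that minimizes the largest load. For additive loads, factor 2 is achievable both when the load functions are identical (the homogeneous setting) [1] and when they differ (the heterogeneous setting) [2]. Bartal et al. [3] added the option of rejecting elements at a price.

Submodular loads are much harder. Svitkina and Fleischer [4] showed that the best ratio obtainable from polynomially many value queries is $\Theta(\sqrt{n/\log n})$ in the homogeneous setting. Further algorithms appear in [5,6]. Liu, Xing and Li [7] introduced the version with a submodular rejection penalty. They obtained ratio $m+1$ in the heterogeneous setting and $\min\{m,\lceil n/m\rceil+1\}=O(\sqrt n)$ in the homogeneous setting, and they asked for restricted models that admit better algorithms.

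The closest earlier work in this direction concerns coverage functions. For choosing $k$ of $n$ sets with minimum union, Chlamtáč, Dinitz and Makarychev [8] gave an $O(n^{1/4+\varepsilon})$-approximation and a matching conditional lower bound. They use the log-density method of Bhaskara et al. [9], which guesses points of the optimal union and explores their neighborhoods. For rank functions, Hardt and Moitra [10] and Bhaskara et al. [11] recover a hidden subspace under general-position or smoothed assumptions.

In this paper, we consider worst-case loads of the form
$$f(S)=\ln\det\Big(I+\sum_{j\in S}Q_j\Big),\qquad Q_j\succeq0 .$$
This is twice the information that a set of noisy linear measurements carries about a Gaussian vector. Log-determinants are among the standard submodular functions in statistics and machine learning; see, for example, [12]. We make no assumption on the ranks or condition numbers of the $Q_j$. We know of no earlier ratio polynomially below $\sqrt n$ for this class, even without rejection.

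**Theorem 1.** *For every fixed $\varepsilon>0$ there are a constant $c$ and a randomized polynomial-time algorithm with the following guarantee. Given heterogeneous log-determinant loads by rational matrices of total encoding length $L$, and a polymatroid penalty by a value oracle, it achieves with probability at least $2/3$ the ratio*
$$O\Big(n^{\varepsilon}\min\big\{n^{80/309},\ \max\{n^{1/4},\sqrt m\}\big\}+\log^cL\Big).$$

Note that $80/309<0.259$. Table 1 summarizes the results.

**Table 1.** Results for explicitly given log-determinant loads. The additive term $\log^cL$ is omitted.

| Case | Our ratio | Lower bound under Conjecture 1 |
|---|---|---|
| $m\le\sqrt n$ | $O(n^{1/4+\varepsilon})$ | $n^{1/4-\varepsilon}$ |
| Arbitrary $m$ | $O(n^{0.259})$ | $n^{1/4-\varepsilon}$ |

Following [8,9], we repeatedly increase the density of a hidden cheap set. The difficulty is that a log-determinant function has no points to guess, and its value may come from cancellations at exponentially different scales. Our main tool is an embedding theorem (Theorem 2). Given a family of subsets, it either finds a cheap set or represents the subsets by matrices whose sum has small norm, while the hidden set stays visible in a subspace of small dimension. Traces of products of these matrices then take the place of neighborhoods.

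The embedding uses three known devices: reweighting to reduce leverage scores [13], leverage score sampling [14], and a regularized scaling iteration in the spirit of Tyler [15] and Forster [16].

The paper is organized as follows. Section 2 gives definitions and lower bounds. Section 3 proves the embedding theorem, and Section 4 uses it to find large cheap sets for one load function. Section 5 proves Theorem 1, and Section 6 concludes.

## 2. Preliminaries

A set function is *polymatroid* if it is nondecreasing, submodular, and zero on the empty set. Such functions are subadditive.

An instance consists of a ground set $V$, polymatroid load functions $f_1,\dots,f_m$, and a polymatroid penalty $\pi$. A solution is a partition $(A_1,\dots,A_m,R)$ of $V$, and its cost is $\max_if_i(A_i)+\pi(R)$. The minimum cost is denoted by OPT.

**Definition 1.** A *log-determinant load* is a function $\alpha\ln\det(I+Q_S)$, where $Q_S=\sum_{j\in S}Q_j$, the $Q_j$ are given rational positive semidefinite matrices, and $\alpha>0$ is rational.

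These functions are polymatroid. We write $L$ for the encoding length of the loads, and assume that the oracle for $\pi$ returns rationals of length polynomial in $L$.

The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|_F$ the Frobenius norm, and $\Omega_W$ the orthogonal projector onto a subspace $W$. For $X\succeq0$ let
$$\psi(X)=X(I+X)^{-1}=I-(I+X)^{-1}.$$
Then $0\preceq\psi(X)\preceq I$ and $\psi(X)\preceq X$. Moreover, $X\preceq X'$ implies $\psi(X)\preceq\psi(X')$.

**Lemma 1.** *Given rational subspaces $U_j$, one can construct in polynomial time a log-determinant load within a constant factor of $S\mapsto\dim\sum_{j\in S}U_j$. This includes coverage functions, where the $U_j$ are coordinate subspaces.*

**Proof.** Choose integer matrices $Q_j\succeq0$ with range $U_j$. The product of the nonzero eigenvalues of $Q_S$ is a positive integer. Hence these eigenvalues lie in $[2^{-p},2^p]$ for a polynomially bounded $p\ge1$. It follows that $\log_2\det(I+2^{3p}Q_S)$ lies between $2p\operatorname{rank}Q_S$ and $5p\operatorname{rank}Q_S$. □

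The oracle lower bound of [4] uses truncated partition matroids, which are representable over the rationals. So for rank functions, access to the representation is necessary for a guarantee like Theorem 1.

Our lower bound uses the following special case of the Hypergraph Dense versus Random conjecture [8, Conjecture 1.5], taken to include randomized algorithms.

**Conjecture 1.** For every constant $q\ge3$ and every small constant $\zeta>0$, no polynomial-time algorithm distinguishes the following $q$-uniform hypergraphs on $N$ vertices:

- a random hypergraph with edge probability $N^{2-q}$;
- a hypergraph in which some $\sqrt N$ vertices induce average degree $N^{1/2-\zeta}$.

**Proposition 1.** *Under Conjecture 1, for no $\varepsilon>0$ is there a polynomial-time $O(n^{1/4-\varepsilon})$-approximation for heterogeneous coverage loads with $m\le\sqrt n$ and $L=n^{O(1)}$. By Lemma 1, the same holds for log-determinant loads.*

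**Proof.** Take $q\ge2/\zeta$, and let the hypergraph have $e$ edges. We may assume $e\le N^2$, since this holds with high probability in the random case. Put $\ell=N^{1-\zeta}/q$ and $m=\lceil3(e/\ell)\ln N\rceil$.

Create $e$ elements. For each $i$, identify them with the edges by an independent random bijection, and let $f_i$ count the covered vertices. Add elements of zero load until $n\ge m^2$, so that $n\le N^{2+3\zeta}$ for large $N$. Let $\pi(R)=N$ for $R\ne\emptyset$.

In the dense case, a given element is mapped to none of the $\ell$ induced edges with probability at most $N^{-3}$. So $\mathrm{OPT}\le\sqrt N$ with high probability.

In the random case, put $s=\lfloor N^{1-2\zeta}\rfloor$. The probability that some $s$ vertices contain $s$ edges is at most $N^s(s^qN^{2-q})^s\le N^{-s}$. If nothing is rejected, some $A_i$ receives at least $e/m\ge s$ edges. So $\mathrm{OPT}\ge s$ with high probability. The gap is $n^{1/4-O(\zeta)}$. □

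## 3. Spectral Embedding

In Sections 3 and 4 we fix one function $f(S)=\ln\det(I+Q_S)$, with $D\times D$ matrices. We are given an integer $k$ and a rational $B$ with $1\le B\le L^3$. The analysis assumes that there is an unknown set
$$K\subseteq V,\qquad |K|=k,\qquad f(K)\le B .$$

In these two sections, $n$ is any upper bound on $|V|$ that satisfies
$$\Delta:=\lceil n^\delta\rceil\ge\Lambda^7,\qquad\text{where }\Lambda:=\lceil c_0\log(nL)\rceil\ge20. \tag{1}$$
Here $c_0$ is a large absolute constant, and $\delta>0$ is a small constant chosen later. Condition (1) holds whenever $n\ge\log^{c_1}L$, for a constant $c_1=c_1(\delta)$. *With high probability* (w.h.p.) means with failure probability $O((nL)^{-5})$.

For an integer $\rho$ with $\Delta\le\rho\le n$, put
$$b=k/\rho,\qquad\lambda=B/b .$$
A nonempty set $S$ is *cheap* if $f(S)\le\lambda\min\{|S|,k\}$. Our goal is to find a cheap set.

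### 3.1. Scales

For the integers $t\ge0$ with $2^t\le2L$, called *scales*, define
$$\theta_t=2^{2^t},\qquad\varphi_t(X)=\operatorname{tr}\psi(X/\theta_t),\qquad d_t=\frac{\lambda}{2^t\Lambda^3}.$$
There are at most $\Lambda$ scales.

**Lemma 2.** *Every $S\subseteq V$ satisfies $\frac12\max_t2^t\varphi_t(Q_S)\le f(S)\le5\sum_t2^t\varphi_t(Q_S)$.*

**Proof.** It suffices to consider one eigenvalue $x$, where $0\le x\le2^{2L}$. By concavity and monotonicity,
$$\ln(1+x)\ge\min\{1,x/\theta_t\}\ln(1+\theta_t)\ge2^{t-1}\frac{x}{\theta_t+x}.$$
For the upper bound, if $x\le2$, then $\ln(1+x)\le4x/(\theta_0+x)$. Otherwise $\theta_t\le x\le\theta_t^2$ for some scale $t$, and then $\ln(1+x)\le3\cdot2^t\ln2\le5\cdot2^tx/(\theta_t+x)$. □

Let $W_t$ be spanned by the eigenvectors of $Q_K$ with eigenvalue at least $\theta_t$. Lemma 2 gives $\varphi_t(Q_K)\le2B/2^t$, and hence
$$\dim W_t\le4B/2^t,\qquad\operatorname{tr}\big((I-\Omega_{W_t})Q_K\big)\le4\theta_tB/2^t. \tag{2}$$
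Define
$$K_0=\big\{i\in K:\ \operatorname{tr}\big((I-\Omega_{W_t})Q_i\big)\le\theta_td_t/1000\text{ for every scale }t\big\}.$$
By (2), we have $|K\setminus K_0|\le4000\Lambda^4b\le k/2$. Thus $|K_0|\ge k/2$.

### 3.2. Regularized Scaling

The next lemma makes a family of matrices spread out while substantially shrinking only a few directions.

**Lemma 3.** *Let $Y_1,Y_2,\dots$ be rational positive semidefinite matrices whose ranks sum to at most $\nu$, and let $g\ge1$ be an integer. In polynomial time one can find a rational matrix $M\succeq I$ such that*

1. *$\sum_j\psi(M^{-1/2}Y_jM^{-1/2})\preceq2gI$;*
2. *at most $2\nu/g$ eigenvalues of $M$ exceed $6$.*

**Proof.** Define
$$F(M)=\frac1g\sum_j\big(Y_j-Y_j(M+Y_j)^{-1}Y_j\big).$$
This map is nondecreasing in the semidefinite order, and
$$M^{-1/2}F(M)M^{-1/2}=\frac1g\sum_j\psi(M^{-1/2}Y_jM^{-1/2}). \tag{3}$$
In particular, $0\preceq F(M)\preceq\sum_jY_j$.

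Choose a polynomially bounded integer $p>\log_2\det(3I+\sum_jY_j)$, and set $M_0=I$. For $0\le s<p$, obtain $M_{s+1}$ by rounding
$$\Big(1+\frac{s+1}p\Big)I+F(M_s)$$
symmetrically to a fixed rational grid, with error at most $1/(2p)$ in operator norm. All these matrices have polynomial encoding length, and
$$I+F(M_s)\preceq M_{s+1}\preceq3I+F(M_s).$$
The increment $I/p$ absorbs two rounding errors, so induction gives $M_s\preceq M_{s+1}$.

By the choice of $p$, some $s<p$ has $\det M_{s+1}\le2\det M_s$. The eigenvalues of $M_s^{-1}M_{s+1}$ are at least 1 and have product at most 2, so $M_{s+1}\preceq2M_s$. Take $M=M_s$. Then $F(M)\preceq2M$, which by (3) is the first claim.

We also have $M\preceq3I+F(M)$. So the quadratic form (3) is at least $1/2$ on every unit eigenvector of $M$ with eigenvalue above 6. The trace of (3) is at most $\nu/g$, which gives the second claim. □

### 3.3. The Embedding

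**Definition 2.** Let $k\le N\le n^2$ and $1\le z\le k$. An *$(N,z)$-system* consists of a set $P\subseteq V$ with $|P|\le N$ and *classes* $C_j\subseteq V$ for $j\in P$. Each class has at most $z$ elements, and each element lies in at most $z$ classes. The *trivial system* on $P$ has $C_j=\{j\}$ and $z=1$.

**Theorem 2.** *Given an $(N,z)$-system, Algorithm 1 runs in polynomial time, and any set it returns is cheap. W.h.p. it returns either a cheap set, or an integer $d$ and matrices $0\preceq\Pi_j\preceq I$, $j\in P$, with the following properties.*

*(a) $\sum_j\Pi_j\preceq\Delta(Nz/k)I$, and $\operatorname{tr}\Pi_j\le\Delta dz$ for all $j$.*

*(b) There is a subspace $W$ with $\dim W\le\Delta bd$ such that, for every $j\in P$ and every integer $0\le\kappa\le|C_j\cap K_0|$, some matrix $\Theta$ satisfies*
$$0\preceq\Theta\preceq\Pi_j,\qquad\operatorname{rank}\Theta\le d\kappa,\qquad\operatorname{tr}(\Omega_W\Theta)\ge d\kappa/240 .$$

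*Traces of products of the $\Pi_j$ can be computed exactly in polynomial time.*

An *incidence* is a pair $e=(j,i)$ with $i\in C_j$, and we write $Q_e=Q_i$. Put $G=\lceil Nz/k\rceil$ and $d=\lceil\lambda\rceil+10D\Lambda$.

---

**Algorithm 1:** Spectral embedding.

1. **Grouping.** Assign each class, with its incidences, to one of $G$ groups uniformly at random. Give up if some group has more than $\Lambda k$ incidences, or more than $\Lambda$ incidences with the same element $i$.

2. **Reweighting.** Process each group in *phases*, starting with the set $U$ of all its incidences and stopping when $U$ is empty. A phase does the following.
   - For each scale $t$ separately, start from $s_e=1$ for $e\in U$, and maintain
   $$\Sigma=\theta_tI+\sum_{e\in U}s_eQ_e,\qquad\tau_e=s_e\operatorname{tr}(Q_e\Sigma^{-1}).$$
   While some $\tau_e$ exceeds $2d_t$, halve $s_e$.
   - Let $U'$ consist of the incidences halved at no scale. If $|U'|\ge|U|/2$, return $S=\{i:(j,i)\in U'\text{ for some }j\}$.
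   - Otherwise, assign each $e\in U\setminus U'$ to one scale at which it was halved, and replace $U$ by $U'$.

   A *cell* is a set of incidences with the same group, phase and assigned scale. It keeps the corresponding $\Sigma$ and $s_e$.

3. **Sampling.** Write each $Q_e$ as a sum of at most $D$ rational positive semidefinite matrices $Z$ of rank one. For a cell of scale $t$, perform $\lceil4d/d_t\rceil$ independent *trials*. A trial does the following.
   - For each $e$ in the cell and each summand $Z$ of $Q_e$, put $p=s_e\operatorname{tr}(Z\Sigma^{-1})\le1$. Independently with probability $p$, create the *piece* $Y=s_eZ/(p\theta_t)$, owned by $e$.
   - With $\bar Y$ the sum of the pieces created in the trial, keep those with $\operatorname{tr}\big(Y(I+\bar Y)^{-1}\big)\ge1/5$.

   Give up if some incidence owns more than $20d$ pieces. Form a direct sum of copies of $\mathbb R^D$, indexed by (phase, scale, trial) and shared by all groups. Place each kept piece in its summand.

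4. **Scaling.** Repeat the following *round* until no pieces remain.
   - Let $Y_j$ be the sum of the remaining pieces of class $j$. Apply Lemma 3 with $g=120G$ to obtain $M$.
   - Append $\psi(M^{-1/2}Y_jM^{-1/2})$ to $\Pi_j$ as a new diagonal block.
   - *Retire* every piece $Y$ with $\operatorname{tr}\big(Y(M+\hat Y)^{-1}\big)\ge1/120$. Here $\hat Y$ is the sum of the pieces of its group that remained at the start of the round.

---

**Proof.** We analyze the four steps in turn, and then verify (b).

*Step 1.* In a given group, the expected number of classes is at most $k/z$, and the expected number containing a given element is at most $z/G\le1$. Since $k/z\ge1$, Chernoff bounds show that the step succeeds w.h.p.

*Step 2.* Halving $s_e$ decreases $\ln\det\Sigma$ by at least $\tau_e/2>d_t$. Both $1/d_t$ and the total possible decrease are polynomially bounded, so the step takes polynomial time.

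A halving reduces its own $\tau_e$ by a factor of at most 2, and reduces no other $\tau_{e'}$. Hence every incidence in a cell of scale $t$ has
$$d_t<\tau_e\le2d_t. \tag{4}$$
There are at most $\Lambda$ phases, since $|U|$ halves in each one.

Suppose that a set $S$ is returned. At every scale we have $Q_S\preceq\sum_{e\in U}s_eQ_e$, and so $\varphi_t(Q_S)\le\sum_e\tau_e\le2d_t|U|$. Step 1 ensures $|U|\le\min\{2\Lambda|S|,\Lambda k\}$. By Lemma 2,
$$f(S)\le10\lambda|U|/\Lambda^2\le\lambda\min\{|S|,k\}.$$
Thus $S$ is cheap.

*Step 3.* Condition on the creation of a piece $Y$, and write $\theta_tY=yy^{\mathsf T}$. Then $y^{\mathsf T}\Sigma^{-1}y=1$. The matrix $X=\theta_t(I+\bar Y-Y)$ satisfies $\mathbb EX\preceq\Sigma$.

Put $v=\Sigma^{-1}y$. By Markov's inequality, $v^{\mathsf T}Xv\le4$ with probability at least $3/4$. In that event,
$$1=(v^{\mathsf T}y)^2\le(v^{\mathsf T}Xv)(y^{\mathsf T}X^{-1}y)$$
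gives $y^{\mathsf T}X^{-1}y\ge1/4$. Therefore
$$\operatorname{tr}\big(Y(I+\bar Y)^{-1}\big)=\frac{y^{\mathsf T}X^{-1}y}{1+y^{\mathsf T}X^{-1}y}\ge\frac15,$$
and the piece is kept. By (4), an incidence keeps at least $3d_t/4$ pieces per trial in expectation.

Call a piece of scale $t$ *near* if $\operatorname{tr}((I-\Omega_{W_t})Y)\le1/240$. If $e=(j,i)$ and $i\in K_0$, the expected number of pieces of $e$ in one trial that are not near is at most
$$240\operatorname{tr}\big((I-\Omega_{W_t})Q_i\big)/\theta_t\le d_t/4 .$$
Over all trials, such an incidence therefore keeps at least $2d$ near pieces in expectation. Every incidence creates at most $10d$ pieces in expectation.

Each trial contributes at most $D$ pieces per incidence, and $d\ge10D\Lambda$. By Chernoff bounds, w.h.p. the step succeeds and every incidence with $i\in K_0$ keeps at least $d$ near pieces.

Let $W^0$ be the direct sum of the spaces $W_t$ over all summands. By (2),
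$$\dim W^0\le\Lambda\sum_t\frac{5d}{d_t}\cdot\frac{4B}{2^t}\le20\Lambda^5bd. \tag{5}$$

*Step 4.* Suppose that $\nu$ pieces remain at the start of a round. Each satisfies $\operatorname{tr}(Y(I+\hat Y)^{-1})\ge1/5$, because deleting other pieces only increases this quantity.

By Lemma 3, we have $M\preceq6I+E$ for some $E\succeq0$ of rank at most $\nu/(60G)$. For each group, the matrix
$$\hat Y^{1/2}\big[(6I+\hat Y)^{-1}-(6I+E+\hat Y)^{-1}\big]\hat Y^{1/2}$$
lies between $0$ and $I$ and has rank at most $\operatorname{rank}E$. Consequently,
$$\operatorname{tr}\big(\hat Y(M+\hat Y)^{-1}\big)\ge\frac16\operatorname{tr}\big(\hat Y(I+\hat Y)^{-1}\big)-\frac{\nu}{60G}.$$
Summing over the groups, the quantities tested in the round add up to at least $\nu/30-\nu/60=\nu/60$. Each is at most 1, so at least $\nu/120$ pieces retire. There are polynomially many pieces, and hence at most $\Lambda$ rounds.

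Lemma 3 now gives $\sum_j\Pi_j\preceq240G\,I$, and counting pieces gives $\operatorname{tr}\Pi_j\le20\Lambda dz$. This proves (a).

*Property (b).* Let $W$ be the direct sum of the spaces $M^{-1/2}W^0$ over all rounds. By (5) and (1), $\dim W\le\Delta bd$.

Choose $d\kappa$ near pieces of class $j$. Fix a round, and suppose that $h$ of them retire in it, with sum $Y^*$. Define the corresponding block of $\Theta$ as
$$\Theta^*=\psi(M^{-1/2}Y^*M^{-1/2}).$$
It has rank at most $h$. Since $Y^*\preceq Y_j\preceq\hat Y$, it is dominated by the block of $\Pi_j$, and
$$\operatorname{tr}\Theta^*=\operatorname{tr}\big(Y^*(M+Y^*)^{-1}\big)\ge h/120 .$$

Because $M\succeq I$, the distance from $M^{-1/2}y$ to $M^{-1/2}W^0$ is at most the distance from $y$ to $W^0$. Together with $\psi(X)\preceq X$, this gives
$$\operatorname{tr}\big((I-\Omega_{M^{-1/2}W^0})\Theta^*\big)\le\operatorname{tr}\big((I-\Omega_{W^0})Y^*\big)\le h/240 .$$
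Subtracting and summing over the rounds proves (b).

Finally, conjugation by $M^{1/2}$ turns the blocks of one round into the rational matrices $Y_j(M+Y_j)^{-1}$. Traces of products are computed from these, so no square roots are needed. □

## 4. Finding a Cheap Set

We derive three operations on systems. Each begins by running Algorithm 1 with fresh randomness, and the whole search stops as soon as a cheap set is returned. Lemmas 5 and 6 describe what happens when matrices satisfying (a) and (b) are returned instead.

**Lemma 4 (Test).** *Suppose that $|P|\le N$, $k\le N\le n^2$, and $|P\cap K_0|\ge\Delta^3bN/k$. Then Algorithm 1 on the trivial system on $P$ returns a cheap set w.h.p.*

**Proof.** Matrices satisfying (a) and (b) would give
$$d|P\cap K_0|/240\le\operatorname{tr}\Big(\Omega_W\sum_j\Pi_j\Big)\le\Delta^2bdN/k,$$
contrary to the assumption. □

The next operation shrinks $P$ and raises the density of $K_0$ in it.

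**Lemma 5 (Filter).** *From an $(N,z)$-system one can compute in polynomial time a list of subsets of $P$, each of size at most $\Delta^2Nz/k$, with the following property. If $H\subseteq P$ and $|C_j\cap K_0|\ge\kappa$ for all $j\in H$, where $\kappa\ge1$ is an integer, then some listed set contains at least $|H|\kappa/(\Delta^3b)$ elements of $H$.*

**Proof.** Let $D'$ be the order of the matrices $\Pi_j$, and let $\ell$ be the least positive integer with $\Delta^\ell\ge D'$. For each nonzero product $\Gamma=\Pi_{j_1}\cdots\Pi_{j_s}$ with $0\le s<\ell$, define
$$w^\Gamma_j=\frac{\operatorname{tr}(\Pi_j\Gamma\Gamma^{\mathsf T})}{\operatorname{tr}(\Gamma\Gamma^{\mathsf T})}\in[0,1].$$
There are at most $n^\ell\le n(D')^{1/\delta}$ products. By (a), each has $\sum_jw^\Gamma_j\le\Delta Nz/k$.

We show that one of these vectors has large weight on $H$, which we may assume is nonempty. Consider the map
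$$\Phi(X)=\sum_{j\in H}\Pi_jX\Pi_j .$$
It preserves the semidefinite order. It is also self-adjoint and positive semidefinite for the trace inner product, since its matrix is $\sum_{j\in H}\Pi_j\otimes\Pi_j$.

Write $\Omega=\Omega_W$, and take $\Theta_j$ from (b). Then
$$\operatorname{tr}(\Omega\Pi_j\Omega\Pi_j)=\|\Omega\Pi_j\Omega\|_F^2\ge\|\Omega\Theta_j\Omega\|_F^2\ge\frac{\operatorname{tr}(\Omega\Theta_j)^2}{\operatorname{rank}\Theta_j}\ge\frac{d\kappa}{240^2}.$$
So the Rayleigh quotient $\xi$ of $\Phi$ at $\Omega$ is at least $|H|\kappa/(\Delta^2b)$. By Jensen's inequality for the spectrum of $\Phi$,
$$\operatorname{tr}\Phi^\ell(I)\ge\operatorname{tr}\big(\Omega\,\Phi^\ell(\Omega)\big)\ge\xi^\ell\dim W\ge\xi^\ell .$$
Since $\operatorname{tr}I\le\Delta^\ell$, some $s<\ell$ has $\operatorname{tr}\Phi^{s+1}(I)\ge(\xi/\Delta)\operatorname{tr}\Phi^s(I)$.

Now $\Phi^s(I)$ is the sum of $\Gamma\Gamma^{\mathsf T}$ over the products of length $s$ with indices in $H$. Using $\Pi_j^2\preceq\Pi_j$ and averaging, we find a product with $\sum_{j\in H}w^\Gamma_j\ge\xi/\Delta$.

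It remains to turn each vector $w$ into sets. Lay half-open intervals of lengths $w_j$ end to end. For $x\in[0,1)$, take the indices whose intervals meet $x+\mathbb Z$. This gives at most $|P|+1$ distinct sets, each of size at most $\lceil\sum_jw_j\rceil$. For uniform $x$, their mean indicator vector is $w$. Listing all these sets proves the lemma. □

The last operation keeps $P$ and enlarges the part of each class that lies in $K_0$.

**Lemma 6 (Grow).** *Given an $(N,z)$-system and an integer $1\le\kappa\le z$, one can compute in randomized polynomial time new classes $C'_j\subseteq P$ for which the following hold w.h.p.*

1. *Each class has at most $z'=\Delta^3z^2N/(k\kappa)$ elements, and each element lies in at most $z'$ classes.*
2. *Fix $H\subseteq P$ with $|C_j\cap K_0|\ge\kappa$ for all $j\in H$. If $\kappa'=|H|\kappa/(\Delta^2b)\ge\Delta$, then $|C'_j\cap H|\ge\kappa'$ for at least half of the $j\in H$.*

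**Proof.** For $i,j\in P$, put $i$ into $C'_j$ independently with probability
$$p_{ij}=\min\Big\{1,\frac{\operatorname{tr}(\Pi_i\Pi_j)}{d\kappa}\Big\}.$$
By (a), the row and column sums of $(p_{ij})$ are at most $z'/\Delta$. Since $z'\ge\Delta^3$, a Chernoff bound gives the first claim.

For $j\in H$, take $\Theta_j$ from (b). The quantity $\operatorname{tr}(\Theta_i\Theta_j)$ is at most $\operatorname{tr}(\Pi_i\Pi_j)$ and at most $d\kappa$. Hence every $H'\subseteq H$ satisfies
$$\sum_{i,j\in H'}p_{ij}\ge\frac1{d\kappa}\Big\|\sum_{j\in H'}\Theta_j\Big\|_F^2\ge\frac{(|H'|d\kappa/240)^2}{d\kappa\dim W}\ge\frac{|H'|^2\kappa}{240^2\Delta b}.$$
Apply this to $H'=\{j\in H:\sum_{i\in H}p_{ij}<2\kappa'\}$. It follows that $|H'|\le2\cdot240^2|H|/\Delta\le|H|/2$. A Chernoff bound for each $j\in H\setminus H'$ gives the second claim. □

We now combine the operations. Fix $0<\varepsilon<1/100$, write $k=n^\gamma$, and set
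$$r=\min\Big\{\frac{80}{309},\ \max\Big\{\frac14,\frac{1-\gamma}2\Big\}\Big\},\qquad\rho=\lceil n^{r+\varepsilon}\rceil,\qquad u=r+\frac\varepsilon2,\qquad\beta=\gamma-u .$$

**Theorem 3.** *For sufficiently small $\delta=\delta(\varepsilon)$, Algorithm 2 runs in polynomial time. If $K$ exists, it returns a cheap set w.h.p.*

---

**Algorithm 2:** Search for a cheap set.

1. If $k\le\rho$, return a singleton of minimum value.
2. Starting from the trivial system on $V$, apply the sequence of operations in the table below. After a Filter, continue separately with every listed set, keeping the classes of its members. Use the bounds of Lemmas 5 and 6 as the new values of $N,z,\kappa$. Discard any branch that gives up or exceeds its size bounds.
3. Apply the Test to every resulting set, increasing $N$ to $k$ if necessary.

| Case | Range | Operations |
|---|---|---|
| 1 | $\gamma\le1/3$ | Filter twice |
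| 2 | $1/3<\gamma<1-2u$ | Filter, Grow $\lceil\beta/(2u-\gamma)\rceil-1$ times, Filter |
| 3 | $1-2u\le\gamma\le2u$ | Filter |
| 4 | $\gamma>2u$ | Grow, Filter $\lfloor1/(4\gamma-2)\rfloor$ times |

---

**Proof.** If $k\le\rho$, every singleton in $K$ has value at most $B\le\lambda$. So assume $k>\rho$, and hence $\gamma>u>1/4$.

We follow one successful branch, together with a set $H\subseteq P\cap K_0$ whose members satisfy $|C_j\cap K_0|\ge\kappa$. Say that the branch has *type* $(x,y;x',y')$ if
$$N=n^{x+O(\delta)},\qquad|H|\ge n^{y-O(\delta)},\qquad z=n^{x'+O(\delta)},\qquad\kappa=n^{y'-O(\delta)} .$$
The error terms are nonnegative, with constants depending only on $\varepsilon$. Initially $H=K_0$, and the type is $(1,\gamma;0,0)$.

We have $b\le n^{\beta-\varepsilon/2}$. Lemmas 5 and 6 therefore give the transitions
$$\begin{aligned}\text{Filter:}&\quad(x,y;x',y')\mapsto(x+x'-\gamma,\ y+y'-\beta;\ x',\ y'),\\ \text{Grow:}&\quad(x,y;x',y')\mapsto(x,\ y;\ 2x'-y'+x-\gamma,\ y'+y-\beta).\end{aligned}$$
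Both require $x\ge\gamma$ and $x'<\gamma$, and Grow also requires $y'+y-\beta>0$. Below, the number of operations is bounded in terms of $\varepsilon$, and these strict inequalities hold with margins depending only on $\varepsilon$. So a small $\delta$ absorbs all error terms.

By Lemma 4 and the spare factor $n^{\varepsilon/2}$, the Test succeeds if
$$y\ge\beta\qquad\text{and}\qquad x-y\le u. \tag{6}$$

*Case 1.* After two Filters, $(x,y)=(1-2\gamma,\,2u-\gamma)$. Condition (6) asks for $3u\ge2\gamma$ and $3u\ge1-\gamma$. Both hold for $1/4<\gamma\le1/3$.

*Case 2.* The inequality $\gamma<1-2u$ forces $r=80/309$. Put
$$\sigma=2u-\gamma>1/30,\qquad\mu=1-\gamma-2u>0,\qquad t=\lceil\beta/\sigma\rceil\le8 .$$
The first Filter gives type $(\gamma+\sigma+\mu,\ \beta+\sigma;\ 0,0)$. By induction, $s$ Grow operations then give
$$(x',y')=\big(s\sigma+(2^s-1)\mu,\ s\sigma\big).$$

From $(t-1)\sigma<\beta$ we get $\gamma>u(2-1/t)$, and so $\mu<1-u(4-1/t)$. For $1\le t\le8$, direct evaluation shows that
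$$4-\frac1t+2^{1-t}\ge\frac{309}{80},$$
with equality at $t=5$. Since $u\ge80/309$, this yields
$$2^{t-1}\mu\le u. \tag{7}$$

For $s\le t-1$, it follows that $x'<\beta+u(1-2^{1-t})=\gamma-2^{1-t}u$. So all the operations are admissible. The final Filter gives $(x,y)=(t\sigma+2^{t-1}\mu,\ t\sigma)$. This satisfies (6), by (7) and the choice of $t$.

*Case 3.* One Filter gives $(x,y)=(1-\gamma,\,u)$. Condition (6) is exactly $1-2u\le\gamma\le2u$.

*Case 4.* Put $\eta=\gamma-1/2>\varepsilon$ and $t=\lfloor1/(4\eta)\rfloor$. Grow gives $(x',y')=(1-\gamma,\,u)$, and $x'<\gamma-2\varepsilon$. After $s$ Filters,
$$x=1-2\eta s,\qquad y=\gamma-s(\gamma-2u)\ge\gamma-\eta s .$$
For $s\le t-1$ we have $x\ge1/2+2\eta\ge\gamma$, so the Filters are admissible. At $s=t$,
$$y\ge\gamma-\tfrac14\ge\beta,\qquad x-y\le\tfrac12-\eta(t+1)\le\tfrac14\le u .$$

Thus (6) holds in every case. The search tree has bounded depth and polynomial branching, so the running time is polynomial. □

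Next we collect cheap sets into a large one. Define
$$\rho(n,k)=n^\varepsilon\min\big\{n^{80/309},\ \max\{n^{1/4},\sqrt{n/k}\}\big\}.$$

**Corollary 1.** *Let $n\ge|V|$ satisfy (1). Given $k$ and any rational $B>0$, a randomized polynomial-time algorithm either fails or returns a set $S$ with $|S|\ge k/2$ and $f(S)=O(\rho(n,k))B$. If some $k$-set has value at most $B$, it succeeds w.h.p.*

**Proof.** The bound on $f(S)$ can be checked up to a factor of 2. So it suffices to treat the case in which such a $k$-set $K$ exists.

If $B>L^3$, return $V$, since $f(V)\le L^3$. If $B<1$, return the $k$ elements of smallest trace. Their value is at most $\operatorname{tr}Q_K\le e^B-1\le2B$.

Otherwise, put $k'=\lceil k/2\rceil$. While fewer than $k/2$ elements have been collected, apply Theorem 3 with parameter $k'$ to the remaining elements, and collect the returned set. At least $k'$ elements of $K$ remain at each call. By subadditivity, the sets before the last have total value at most $\lambda k/2$, and the last has value at most $\lambda k'$. Here $\lambda=O(\rho(n,k))B/k'$. □

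## 5. Heterogeneous Setting

From now on, $n=|V|$ again. For a guess $B$ of the optimal cost, the following algorithm disposes of a constant fraction of the remaining elements in each round.

---

**Algorithm 3:** Load balancing with submodular penalties.

Start with $U=V$ and $R=A_1=\dots=A_m=\emptyset$. While $U\ne\emptyset$, put $N=|U|$ and perform one round:

1. Find $T\subseteq U$ minimizing $\pi(T)-4B|T|/N$. If $|T|\ge N/4$, move $T$ from $U$ to $R$ and end the round.
2. Otherwise, for $i=1,\dots,m$ in turn, do the following.
   - Apply Corollary 1 to $f_i$ on the current $U$, for every integer $k$ with $N/(4m)\le k\le|U|$. Use the size bound $n'=\max\{N,\lceil\log^{c_1}L\rceil\}$, and divide $f_i$ and $B$ by the multiplier $\alpha$ of $f_i$.
   - Move the largest returned set $S_i$, if there is one, from $U$ to $A_i$.
3. If the round removed fewer than $N/12$ elements, fail.

---

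**Proof of Theorem 1.** Step 1 is a submodular function minimization, which takes polynomial time [17].

First consider any run that does not fail. It has $O(\log n)$ rounds. Comparing $T$ with the empty set shows that $\pi(T)\le4B$. By Corollary 1 and the bound $N/k\le4m$, each $S_i$ has load $O(\rho^*)B$, where
$$\rho^*=n^\varepsilon\min\big\{n^{80/309},\ \max\{n^{1/4},\sqrt m\}\big\}+\log^{c_1}L .$$
By subadditivity, the cost of the output is $O(\rho^*\log n)B$.

Next we show that a run with $B\ge\mathrm{OPT}$ succeeds with probability at least $2/3$. Let $(A_1^*,\dots,A_m^*,R^*)$ be an optimal partition, and let $U_0$ be the set $U$ at the start of a round.

If $|R^*\cap U_0|\ge N/2$, the minimum in Step 1 is at most $B-2B=-B$. This forces $|T|\ge N/4$.

So if Step 2 is reached, then $\sum_i|A_i^*\cap U_0|\ge N/2$. Let $h$ be the number of elements removed in this step, and let $k_i$ be the number of elements of $A_i^*$ still in $U$ when $i$ is processed. The sets $A_i^*$ are disjoint, so $\sum_ik_i\ge N/2-h$.

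If $k_i\ge N/(4m)$, the call with $k=k_i$ gives $|S_i|\ge k_i/2$ w.h.p. The other indices contribute at most $N/4$ to $\sum_ik_i$. Therefore
$$h\ge\frac12\Big(\frac N2-h-\frac N4\Big),$$
and so $h\ge N/12$. Only $O(mn\log n)$ calls of Algorithm 2 need to succeed, and a union bound applies.

It remains to choose $B$. Let
$$B_0=\max_{j\in V}\min\{\pi(\{j\}),f_1(\{j\}),\dots,f_m(\{j\})\}.$$
Monotonicity gives $B_0\le\mathrm{OPT}$. Sending every element to its cheapest option gives $\mathrm{OPT}\le nB_0$, and this solves the problem if $B_0=0$.

Otherwise, start from a rational $B\in[B_0/2,B_0]$ and double it after each failure, for $O(\log n)$ attempts. With probability at least $2/3$, the first successful run has $B\le2\,\mathrm{OPT}$. Adjusting $\varepsilon$ and $c$ absorbs the factor $\log n$. □

## 6. Conclusions and Future Work

For explicitly given log-determinant loads with input length polynomial in $n$, load balancing can be approximated within $O(n^{0.259})$, even with heterogeneous loads and an arbitrary submodular penalty. For $m\le\sqrt n$ the ratio is $O(n^{1/4+\varepsilon})$, and this exponent is optimal under Conjecture 1.

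We do not reach the exponent $1/4$ for all $m$. The loss arises only in Case 2 of Theorem 3. There, each Grow operation roughly squares the fraction of a class that belongs to the hidden set. An operation that avoids this squaring could close the gap.

Our proofs rely on positive semidefiniteness, so they do not cover rank functions over finite fields. It would be interesting to know whether explicitly given binary matroids also admit a ratio polynomially below $\sqrt n$.
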